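# Indictment beyond Exhibits: A Square-Root Law for Self-Enforcing Privacy

Claude

*Autonomous unpublished manuscript*

A pollster who has posted a privacy bond loses it when a bounty hunter guesses too many of the baits planted in its data. Is guessing the best way to build a case? If not, how much evidence does it leave unused?

We answer these questions for $n$ independent, uniformly random bait bits and rules that protect every $\epsilon$-differentially private pollster. Hunters know the release mechanism and have unlimited computing power. If the best guessing strategy, even an adaptive one, collects $\Gamma$ nats of evidence in expectation, then no rule that treats the two values of each bait alike collects more than $2\Gamma+\epsilon\sqrt{n\Gamma}$. For $\epsilon\le1$ the square-root term is necessary, up to polylogarithmic factors. In particular, for fixed $\epsilon\le 1$ there is a release that gives guessers $o(1)$ evidence and gives $\sqrt n/\mathrm{polylog}\,n$ to a hunter of a new kind. That hunter shows that she can hide a random message in the baits and then undo her changes. We prove that this form of indictment is optimal among the rules above, for every release, up to an additive $\ln(2n+2)$.

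Categories and Subject Descriptors: E.4 [**Data**]: Coding and Information Theory; K.4.1 [**Computers and Society**]: Public Policy Issues—*Privacy*

General Terms: Security, Theory

Additional Key Words and Phrases: differential privacy, privacy bonds, auditing, reversible data hiding

## 1. INTRODUCTION

Golle, McSherry, and Mironov [2008] proposed that a pollster back its promise of privacy with a bond. Bounty hunters hide among the respondents and submit *baits*, encrypted bits whose values they do not know. A hunter who later sees a leak files an indictment made of *exhibits*, each naming a bait and guessing its value. The bond is forfeited if enough exhibits are right. A pollster whose publications are differentially private is safe from this procedure.

Guessing is an intuitive way to show that one has learned something, but the pollster's safety does not require it. A judge could accept any demonstration that is unlikely to succeed against a differentially private pollster. We therefore ask how much is lost by insisting on guesses, and what should be accepted in their place.

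We measure evidence in nats, so that a private pollster faces evidence $\lambda$ or more with probability at most $e^{-\lambda}$. Throughout, the $n$ baits are independent uniform bits, and privacy means pure $\epsilon$-differential privacy. The hunter knows the mechanism behind the release and is computationally unbounded unless we say otherwise.

Let $\Gamma$ be the expected evidence of the best guesser. She may open the baits one by one, in an order she chooses as she goes, and bet on each. Let $\Delta$ be the best expected evidence under any rule that treats the two values of each bait alike. We prove three results.

1. *One rule suffices* (Theorem 3.2). Indictment by reversible editing comes within $\ln(2n+2)$ of any such rule, on every outcome. The judge makes three calls to programs supplied by the hunter. In general these programs may be exponentially large.

2. *Guessing loses at most a square root* (Theorem 4.2). For every release,
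$$\Gamma\le\Delta\le2\Gamma+\epsilon\sqrt{n\Gamma}.$$

3. *The loss occurs* (Theorem 5.1 and Corollary 5.2). For $\epsilon\le1$, the square-root term is attained up to polylogarithmic factors. For fixed $\epsilon\le1$, there is a release for which guessing cannot refute $\epsilon$-differential privacy, while editing refutes even $(\frac12-o(1))\ln n$-differential privacy. Here both the release and the indictment have polynomial-size circuits.

### 1.1 Overview of Existing Solutions

Proposition 5.1 of Golle et al. [2008] bounds the chance that exhibits convict a private pollster. The same game is now studied as *one-run privacy auditing*. Steinke et al. [2023] give the sharp binomial bound on the number of correct guesses. Mahloujifar et al. [2024] and Xiang et al. [2025] treat finer privacy definitions, the latter by viewing the mechanism as a channel that carries the baits. Agrawal et al. [2026] use real-valued scores in place of guesses, under a Gaussian model for the scores.

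The closest work is that of Keinan et al. [2025]. They characterize the best accuracy of nonadaptive guessing. They also identify interference between baits as an obstacle, and propose adaptive guessing to reduce it. Their benchmark is the worst-case privacy parameter, which a single run may be unable to reveal by any method. Our benchmark is the best that can be done with the same run. To our knowledge, neither an upper bound nor a separation was known between adaptive guessing and this benchmark.

### 1.2 Overview of Our Techniques

Suppose that the pollster leaks the parities of $k$ disjoint blocks of baits. The hunter can then write a $k$-bit message into the data by flipping the first bit of selected blocks. Someone who holds only the leak and the altered data can read the message and restore the original. Differential privacy forbids doing this at a rate above $\epsilon$ nats per changed bit.

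This task is *reversible data hiding*, whose capacity for memoryless sources was found by Kalker and Willems [2002]. Its soundness as an indictment is a packing argument of the kind used by Hardt and Talwar [2010]. We prove its universality by minimax and matching.

For the upper bound, we repair the hunter's posterior one coordinate at a time, as is done for Lipschitz functions by Jha and Raskhodnikova [2013]. This gives a version of Han's inequality [Han 1978] that ignores biases permitted by privacy. We apply it after discarding a random set of baits.

For the lower bound, the pollster leaks one bit from each of about $\sqrt n$ groups. The address of that bit depends, very gently, on its entire group. By the time a guesser can work out the address, she has almost surely opened the bit already. An editor sees all the baits at once and does not face this difficulty.

### 1.3 Article Outline

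Section 2 defines evidence and guessing. Section 3 presents the editing rule. Section 4 bounds what guessing can miss, and Section 5 shows that the bound is nearly attained. Section 6 concludes.

## 2. MODEL

The baits form a uniformly random vector $x\in\{0,1\}^n$. We take as given a submission protocol that hides $x$ from the hunter and lets the judge have it opened, such as that of Golle et al. [2008, Section 5].

A *release* is a randomized map $M$ from $\{0,1\}^n$ to a finite set. The data of ordinary respondents are treated as part of $M$. The hunter sees $z=M(x)$, and $\mu_z$ denotes the conditional distribution of $x$ given $z$.

We write $d$ for Hamming distance, $x^i$ for $x$ with bit $i$ flipped, and $\mathrm{KL}$ for relative entropy in nats. A number in $[0,1]$ also stands for the corresponding Bernoulli distribution. Fix $\epsilon>0$ and let $p=e^\epsilon/(1+e^\epsilon)$. The release is *$\epsilon$-differentially private* if $\Pr[M(x)=z]\le e^\epsilon\Pr[M(x^i)=z]$ for all $x,i,z$ [Dwork et al. 2006].

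### 2.1 Defining Evidence

*Definition 2.1.* A distribution $\nu$ on $\{0,1\}^n$ is *smooth* if $\nu(x)\le e^{\epsilon d(x,y)}\nu(y)$ for all $x,y$. A function $f:\{0,1\}^n\to[0,\infty)$ is a *fair indictment* if $\mathbb E_\nu f\le1$ for every smooth $\nu$. Its *score* is $\ln f(x)$.

Smooth distributions are the strong form [Reingold et al. 2004] of the sources of Santha and Vazirani [1986]. In statistical language, fair indictments are e-values for this class.

If $M$ is $\epsilon$-differentially private, every $\mu_z$ is smooth by Bayes' rule. By Markov's inequality, a fair indictment chosen after seeing $z$ then scores at least $\lambda$ with probability at most $e^{-\lambda}$.

The definition loses little generality. Under any rule, interactive or not, a hunter's strategy determines the probability $T(x)$ of conviction when the baits are $x$. Call the rule *symmetric* if, whenever $T$ is available to the hunter, so is $x\mapsto T(x\oplus c)$ for every $c$. This is what we mean by treating the two values of each bait alike.

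PROPOSITION 2.2. *Suppose a symmetric rule convicts every $\epsilon$-differentially private pollster with probability at most $e^{-\lambda}$. Then $e^\lambda T$ is fair for every available $T$.*

PROOF. Let $\nu$ be smooth. The release $z=x\oplus N$, with independent $N\sim\nu$, is $\epsilon$-differentially private. The hunter who plays $T(\cdot\oplus z)$ convicts with probability $\mathbb E_\nu T$. □

Let $\Delta(\mu)$ be the largest expected score $\mathbb E_\mu\ln f$ of a fair indictment, and let $\Delta(M)=\mathbb E_z\Delta(\mu_z)$. The following is a standard duality for e-values [Grünwald et al. 2024; Larsson et al. 2025]. We include its short proof.

LEMMA 2.3. *We have $\Delta(\mu)=\min_{\nu\text{ smooth}}\mathrm{KL}(\mu\|\nu)$. If $\nu^*$ attains the minimum, then $\mu/\nu^*$ is a fair indictment attaining $\Delta(\mu)$.*

PROOF. For fair $f$ and smooth $\nu$, Jensen's inequality gives
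$$\mathbb E_\mu\ln f-\mathrm{KL}(\mu\|\nu)=\mathbb E_\mu\ln(f\nu/\mu)\le\ln\mathbb E_\nu f\le0.$$
The smooth distributions are strictly positive and form a compact convex set, so $\nu^*$ exists. Differentiating along the segment from $\nu^*$ to any smooth $\nu$ gives $\sum_x\mu(x)\nu(x)/\nu^*(x)\le1$. Thus $\mu/\nu^*$ is fair, and its expected score is $\mathrm{KL}(\mu\|\nu^*)$. □

### 2.2 Guessing

A *bet* is a fair indictment on a single bit. A *guesser* has the baits opened one at a time. Using $z$ and the values seen so far, she chooses the next bait and places a bet on it. Her indictment is the product of her bets.

Under a smooth distribution, each bit has probability in $[1-p,p]$ conditioned on any set of other bits. The product of the bets is therefore fair.

Define
$$\varphi(\alpha)=\min_{q\in[1-p,p]}\mathrm{KL}(\alpha\|q).$$
The minimum is attained by clipping $\alpha$ to $[1-p,p]$. The function $\varphi$ is convex, vanishes on that interval, and is at most $\ln2$.

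Let $\alpha_t$ be the conditional probability under $\mu$ that the $t$th bait opened is 1, given the earlier ones. By Lemma 2.3 with $n=1$, the best bet earns $\varphi(\alpha_t)$ in expectation. The best guesser thus has expected score
$$\Gamma(\mu)=\max_{\text{adaptive orders}}\ \sum_{t=1}^n\mathbb E\,\varphi(\alpha_t).$$
We put $\Gamma(M)=\mathbb E_z\Gamma(\mu_z)$.

This quantity also limits rules that involve no betting. A *guessing test of level $\lambda$* consists of an adaptive order and a function $T:\{0,1\}^n\to[0,1]$. We require $\mathbb E\,T\le e^{-\lambda}$ under every distribution whose conditional probabilities, in that order, lie in $[1-p,p]$.

Every safe rule of the form "at least $v$ of these $\ell$ exhibits are right" is a guessing test. To see this, open the named baits first. The number of correct exhibits is then stochastically dominated by $\mathrm{Bin}(\ell,p)$, and randomized response attains this distribution.

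PROPOSITION 2.4. *A hunter who chooses a guessing test of level $\lambda$ after seeing $M(x)$ convicts with probability at most $e^{-\lambda}+\sqrt{\Gamma(M)/2}$.*

PROOF. Given $z$ and the order, clip each conditional probability of $\mu_z$ to obtain a distribution $\nu$, using $1/2$ on histories of probability zero. The chain rule gives $\mathrm{KL}(\mu_z\|\nu)\le\Gamma(\mu_z)$, and $\mathbb E_\nu T\le e^{-\lambda}$. Apply Pinsker's inequality and average over $z$. □

## 3. INDICTMENT BY REVERSIBLE EDITING

### 3.1 Accusing the Pollster

Before any bait is opened, the hunter files three deterministic, stateless programs:

- $K$, which maps $x$ to a nonnegative integer, the number of messages she can hide;
- $\mathsf{Enc}$, which maps $x$ and a message $r\in\{1,\dots,K(x)\}$ to an edited vector;
- $\mathsf{Dec}$, which maps an edited vector to a vector and a message.

### 3.2 Validating the Indictment

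The baits $x$ are opened. If $K(x)\ge1$, the judge picks $r$ uniformly, computes $y=\mathsf{Enc}(x,r)$, and checks that $\mathsf{Dec}(y)=(x,r)$. If the check passes, let
$$V=K(x)\,e^{-\epsilon d(x,y)}.$$
In all other cases let $V=0$. The score is $\ln\frac{1+V}2$.

### 3.3 Security

PROPOSITION 3.1. *For any three programs, $x\mapsto\mathbb E_r[(1+V)/2]$ is a fair indictment. An $\epsilon$-differentially private pollster faces a score of at least $\lambda$ with probability at most $e^{-\lambda}$.*

PROOF. Distinct pairs $(x,r)$ that pass the check have distinct values of $y=\mathsf{Enc}(x,r)$. Hence, for smooth $\nu$,
$$\mathbb E\,V=\sum_{(x,r)\text{ passing}}\nu(x)e^{-\epsilon d(x,y)}\le\sum_{(x,r)\text{ passing}}\nu(y)\le1.$$
The second claim follows from Markov's inequality. □

### 3.4 Universality

THEOREM 3.2. *For every fair indictment $f$ there are programs, possibly of exponential size, whose score is at least $\ln f(x)-\ln(2n+2)$ for every $x$ and every choice of the judge's message.*

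PROOF. We first find a randomized decoder. For a family $D$ of distributions $D(\cdot\mid y)$ on $\{0,1\}^n$, put
$$f_D(x)=\sum_yD(x\mid y)\,e^{-\epsilon d(x,y)}.$$
Given a probability vector $w$, let $\hat w(y)=\max_xw(x)e^{-\epsilon d(x,y)}$. Then $\hat w\ge w$, and by the triangle inequality $\hat w$ is proportional to a smooth distribution. Since $f$ is fair,
$$\sum_xw(x)f(x)\le\sum_x\hat w(x)f(x)\le\sum_y\hat w(y)=\max_D\sum_xw(x)f_D(x).$$
By the minimax theorem, a single $D$ satisfies $f_D(x)\ge f(x)$ for all $x$.

We now round $D$. There are $n+1$ possible distances, so each $x$ has a radius $s(x)$ whose sphere $S_x=\{y:d(x,y)=s(x)\}$ satisfies
$$\sum_{y\in S_x}D(x\mid y)\ge\frac{f(x)e^{\epsilon s(x)}}{n+1}.$$
Let $K(x)$ be the integer part of the right side. For any set $X$ of vectors,
$$\sum_{x\in X}K(x)\le\sum_{x\in X}\sum_{y\in S_x}D(x\mid y)\le\Bigl|\bigcup_{x\in X}S_x\Bigr|.$$
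Hall's theorem, applied to $K(x)$ copies of each $x$, gives pairwise disjoint sets $Y_x\subseteq S_x$ with $|Y_x|=K(x)$.

Let $\mathsf{Enc}(x,r)$ be the $r$th element of $Y_x$, and let $\mathsf{Dec}$ invert this map. The check passes whenever $K(x)\ge1$. In every case,
$$1+V=1+K(x)e^{-\epsilon s(x)}\ge(K(x)+1)e^{-\epsilon s(x)}\ge\frac{f(x)}{n+1}.\qquad\square$$

Thus editing achieves expected score at least $\Delta(M)-\ln(2n+2)$ against every release. It also reproduces individual verdicts. Suppose a symmetric rule with false-conviction probability $e^{-\lambda}$ would convict on $x$ with probability at least $1/2$. By Proposition 2.2, the corresponding editing indictment scores at least $\lambda-\ln(4n+4)$ on $x$.

## 4. HOW MUCH GUESSING CAN MISS

### 4.1 Repairing the Posterior

LEMMA 4.1. *For every distribution $\mu$ on $\{0,1\}^n$,*
$$\Delta(\mu)\le\sum_{i=1}^n\mathbb E_\mu\,\varphi\bigl(\mu(x_i=1\mid x_{-i})\bigr),$$
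*where $x_{-i}$ denotes all bits other than the $i$th.*

PROOF. For $a,b\ge0$, let $c(a,b)$ be the median of $(1-p)(a+b)$, $a$, and $p(a+b)$. This function is positively homogeneous and nondecreasing in both arguments, and $c(a,b)+c(b,a)=a+b$. Define distributions
$$\rho_0=\mu,\qquad\rho_i(x)=c\bigl(\rho_{i-1}(x),\rho_{i-1}(x^i)\bigr).$$
Their supports can only grow with $i$.

Say that $\rho$ is smooth in direction $j$ if $\rho(x)\le e^\epsilon\rho(x^j)$ for all $x$. By construction, $\rho_i$ is smooth in direction $i$. If $\rho_{i-1}$ is smooth in direction $j\ne i$, then so is $\rho_i$, because
$$\rho_i(x)\le c\bigl(e^\epsilon\rho_{i-1}(x^j),\,e^\epsilon\rho_{i-1}((x^j)^i)\bigr)=e^\epsilon\rho_i(x^j).$$
Hence $\rho_n$ is smooth.

Fix a value of $x_{-i}$ with positive probability under $\mu$. As a function of $x_i$, the ratio $\rho_{i-1}/\rho_i$ is a distribution on one bit divided by its clipped version. By Lemma 2.3 it is a bet. Under $\mu$ this bet earns no more than the best bet does, so
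$$\mathbb E_\mu\ln(\rho_{i-1}/\rho_i)\le\mathbb E_\mu\,\varphi\bigl(\mu(x_i=1\mid x_{-i})\bigr).$$
The left sides sum to $\mathrm{KL}(\mu\|\rho_n)$, which is at least $\Delta(\mu)$. □

The sum in the lemma treats every bait as if it were opened last, which no guesser can arrange. If the parity of all the baits is leaked, the sum is $n$ times the guesser's score. We remove this excess by setting some baits aside.

### 4.2 A Square-Root Bound

THEOREM 4.2. *For every $\epsilon>0$ and every release $M$ on $n$ uniform baits,*
$$\Gamma(M)\le\Delta(M)\le2\Gamma(M)+\epsilon\sqrt{n\,\Gamma(M)}.$$
*The upper bound holds even if the guesser must open the baits in uniformly random order.*

PROOF. The first inequality holds because a guesser's indictment is fair. By concavity of the square root, it suffices to prove the second for a single posterior $\mu$.

We begin with an estimate for one bit:
$$\mathrm{KL}(\alpha\|\tfrac12)\le2\varphi(\alpha)+\epsilon^2/4.\tag{1}$$
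The derivative of $\mathrm{KL}(p\|\frac12)$ with respect to $\epsilon$ is $\epsilon p(1-p)\le\epsilon/4$, so $\mathrm{KL}(p\|\frac12)\le\epsilon^2/8$. This proves (1) for $\alpha\in[1-p,p]$. For $\alpha>p$,
$$\mathrm{KL}(\alpha\|\tfrac12)=\varphi(\alpha)+\mathrm{KL}(p\|\tfrac12)+\epsilon(\alpha-p).$$
By Pinsker's inequality, $\epsilon(\alpha-p)\le2(\alpha-p)^2+\epsilon^2/8\le\varphi(\alpha)+\epsilon^2/8$, which gives (1). The case $\alpha<1-p$ is symmetric.

Now open the baits in uniformly random order. Put $a_t=\mathbb E\,\varphi(\alpha_t)$ and $\gamma=\sum_ta_t\le\Gamma(\mu)$. The term $a_t$ concerns a random bit conditioned on $t-1$ random other bits. Since $\varphi$ is convex, conditioning on one more bit cannot decrease it. Thus $a_1\le\dots\le a_n$.

Fix $u\in\{0,\dots,n\}$. Let $S$ consist of the first $t=n-u$ baits, and let $\mu_S$ be the marginal of $\mu$ on $S$. If $t\ge1$, Lemma 4.1 and monotonicity give
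$$\mathbb E_S\,\Delta(\mu_S)\le t\,a_t\le\frac{n\gamma}{u+1}.$$
If $t=0$, we interpret $\Delta(\mu_S)$ as zero.

Take the smooth distribution closest to $\mu_S$ and extend it by independent uniform bits outside $S$. The result is smooth. By Lemma 2.3, the chain rule, and (1),
$$\Delta(\mu)\le\mathbb E_S\,\Delta(\mu_S)+\sum_{j>t}\mathbb E\,\mathrm{KL}(\alpha_j\|\tfrac12)\le\mathbb E_S\,\Delta(\mu_S)+2\gamma+\frac{u\epsilon^2}4.$$
Choose $u=\min\{n,\lfloor2\sqrt{n\gamma}/\epsilon\rfloor\}$. The first and last terms are then each at most $\frac\epsilon2\sqrt{n\gamma}$. □

For fixed $\epsilon$, a release that offers $\Omega(n)$ evidence therefore offers $\Omega(n)$ to a guesser. A release that offers $\omega(\sqrt n)$ offers her an unbounded amount.

## 5. A LEAK THAT GUESSERS CANNOT PROVE

THEOREM 5.1. *There is an absolute constant $C$ with the following property. Let $n\ge3$, $L=C\ln^9n$, and $0<\epsilon\le1$. Let $m$ be an integer with $1\le m\le\epsilon^2n/L$. There is a release $M$ on $n$ uniform baits, computed by a randomized circuit of size $\mathrm{poly}(n)$, such that:*

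*(a) $\Gamma(M)\le Lm^2/(\epsilon^2n)$.*

*(b) For every $\epsilon'>0$, there is an editing indictment of size $\mathrm{poly}(n)$ that, judged with privacy parameter $\epsilon'$, scores at least*
$$\left\lfloor\frac{m}{2e^{1+\epsilon'}}\right\rfloor-\ln2$$
*with probability at least $1-1/n-e^{-m/8}$.*

We prove the theorem in Sections 5.1 to 5.3.

### 5.1 Setup

Let $B$ be the largest power of two not exceeding $n/m$. Form $m$ disjoint groups of $B$ baits and ignore the rest. Set
$$P=\lceil5\ln n\rceil,\quad Q=16\lceil\log_2n\rceil,\quad h=\lceil4P\ln n/\epsilon\rceil,\quad W=8PQh,\quad u=16QW^2.$$
Then $u=O(\epsilon^{-2}\ln^9n)$. We take $C$ large enough that $L\ge10\epsilon^2u$, which gives $n\ge B\ge n/(2m)\ge5u$.

We describe the release for one group $w\in\{0,1\}^B$. A *subcube* is the set of vectors with prescribed values in some coordinates. Its other coordinates are *free*.

5.1.1 *Blocks.* We choose $P$ partitions of $\{1,\dots,B\}$, each into $Q$ possibly empty blocks, with the following property. For every set $U$ of size $u$, some partition has at least $Q/4$ blocks that each contain at least $u/(4Q)=4W^2$ elements of $U$.

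Independent random partitions work. If a partition fails for $U$, then some $Q/4$ of its blocks contain at least $3u/4$ elements of $U$. By Hoeffding's inequality, this has probability at most $2^Qe^{-u/2}\le e^{-u/4}$. All $P$ partitions fail with probability less than $n^{-u}$, and there are at most $n^u$ sets $U$.

5.1.2 *Cells.* For each of the $PQ$ blocks $b$, let $N_b(w)$ be the number of ones in $b$ plus an offset $\theta_b\in\{0,\dots,W-1\}$. Let $v_b=N_b(w)\bmod W$, and define
$$\mathrm{cell}(w)=\bigl(\lfloor N_b(w)/W\rfloor\bigr)_b,\qquad\mathrm{depth}(w)=\min_b\min\{v_b,\,W-1-v_b\}.$$
Flipping one bit changes the depth by at most one. If the flip changes the cell, both vectors have depth zero.

With random offsets, any given $w$ has depth below $h$ with probability at most $2hPQ/W=1/4$. Fix offsets for which at least three quarters of all $w$ have depth at least $h$.

Under the uniform distribution on a subcube with at least $u$ free coordinates, each cell has probability at most $n^{-4}$. Indeed, some $Q/4$ disjoint blocks each contain at least $4W^2$ free coordinates. A sum of $k$ fair bits takes each value with probability at most $k^{-1/2}$. Each of these independent counts therefore lands in a given run of $W$ integers with probability at most $1/2$, and $2^{-Q/4}\le n^{-4}$.

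5.1.3 *Addresses.* We choose a map $F$ from cells to $\{1,\dots,B\}$ and call $J(w)=F(\mathrm{cell}(w))$ the *address* of $w$. We require that, for every subcube $A$ with at least $u$ free coordinates and every $i$,
$$\Pr[J(w)=i\mid w\in A]\le2/B.\tag{2}$$

Draw $F$ from a $4B$-wise independent family with uniform values. Random polynomials over a binary field, with truncated output, provide such a family with circuits of size $\mathrm{poly}(n)$.

Fix $A$ and $i$, and let $\omega_c$ be the probability of cell $c$ in $A$. The left side of (2), minus $1/B$, equals
$$Z=\sum_c\omega_c\bigl(\mathbf 1[F(c)=i]-1/B\bigr).$$
Its $4B$th moment is the same as under full independence. The summands are centered and bounded by $\omega_c$ in absolute value. Convex comparison with random signs and Khintchine's inequality give
$$\mathbb E\,Z^{4B}\le\Bigl(4B\sum_c\omega_c^2\Bigr)^{2B}\le(4Bn^{-4})^{2B}.$$
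Hence $\Pr[Z>1/B]\le(4B^3n^{-4})^{2B}\le(4/n)^{2B}$. There are at most $B\,3^B\le6^B$ pairs $(A,i)$, and $n\ge10$, so some $F$ satisfies (2). Fix it.

5.1.4 *The release.* Fix a dyadic rational $\beta\in[e^{-\epsilon/2},e^{-\epsilon/4}]$ with $O(\log n)$ bits. Independently for each group $w$, the pollster publishes one bit $z$. This is the addressed bit $w_{J(w)}$, flipped with probability $\frac12\beta^{\mathrm{depth}(w)}$. The address is not published.

### 5.2 Guessers Collect Little Evidence

The groups are independent, and they remain so given the release and any opened baits. The value $\alpha_t$ for a bait thus depends only on what is known about its own group. Once we fix the baits and outputs of all other groups, a guesser induces an adaptive order on the remaining one. It follows that $\Gamma(M)$ is at most $m$ times the corresponding value for one group. We show that this value is at most $5u/B$, which gives
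$$\Gamma(M)\le\frac{5um}B\le\frac{10um^2}n\le\frac{Lm^2}{\epsilon^2n}.$$

5.2.1 *A single step.* Suppose the guesser is about to open bit $i$. Given her view, let $\alpha$ be the probability that $w_i=1$ and $q$ the probability that $J(w)=i$. With $\eta=\epsilon/11$, we claim that
$$\varphi(\alpha)\le q\cdot\mathbf 1[q>\eta].\tag{3}$$

Let $E_i$ be the set of $w$ such that $w$ and $w^i$ lie in the same cell and that cell has address $i$. This set is closed under flipping bit $i$.

For $w\notin E_i$, flipping bit $i$ changes the probability of either output by a factor of at most $e^{\epsilon/2}$. If the cell changes, both vectors have depth zero and produce a uniform output. Otherwise the addressed bit is unchanged and the depth changes by at most one. The probability of a flipped output then changes by a factor of at most $1/\beta$. That of an unflipped output changes by a factor of at most $2-\beta\le1/\beta$.

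Conditioned on the view and on $w\notin E_i$, the probability that $w_i=1$ therefore lies in $[1-p',p']$, where $p'=e^{\epsilon/2}/(1+e^{\epsilon/2})$. Given the view, $E_i$ has probability at most $q$. Convexity of $\varphi$ now gives $\varphi(\alpha)\le q\ln2\le q$.

Moreover, $\alpha$ is within $q$ of $[1-p',p']$, and $p-p'\ge\epsilon/11$ for $\epsilon\le1$. So $\varphi(\alpha)=0$ when $q\le\eta$. This proves (3).

5.2.2 *The last $u$ steps.* For each value $v\in\{0,1\}$ of $z$, the guesser's order is a decision tree. Each node is a subcube $A$, at which she opens a bit $i(A)$. She reaches this node with probability $\Pr[w\in A,\ z=v]$.

By (3), her expected score in the last $u$ steps is at most the probability that the addressed bit is opened in one of them. In each tree, the nodes with exactly $u$ free coordinates partition the cube. Dropping the condition $z=v$ and using (2), the probability is at most $2u/B$ for each tree. The total is at most $4u/B$.

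5.2.3 *The earlier steps.* Call a node with more than $u$ free coordinates *promising* if $q>\eta$ there. By (2), a promising node $A$ of tree $v$ satisfies
$$\Pr[w\in A,\ z=v]\le\frac{\Pr[w\in A,\ J(w)=i(A)]}\eta\le\frac{2\Pr[w\in A]}{\eta B}.$$
In each tree, the promising nodes with no promising ancestor are disjoint subcubes. The guesser therefore reaches a promising node with probability at most $4/(\eta B)$.

By (3), her expected score in the earlier steps is at most the probability that she opens the addressed bit at a promising node. This is at most $4/(\eta B)=44/(\epsilon B)\le u/B$. Adding the two contributions gives $5u/B$ and proves part (a).

### 5.3 Claiming the Bounty

For a group with contents $w$ and published bit $z$, let $w^\circ$ be $w$ with bit $J(w)$ overwritten by $z$. Call the group *usable* if $\mathrm{depth}(w^\circ)\ge h$.

In a usable group, $w^\circ$ and all its neighbors lie in one cell. Flipping the addressed bit therefore changes neither the address nor $w^\circ$, and the group remains usable.

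Let $s=\lfloor m/(2e^{1+\epsilon'})\rfloor$, and let $k$ be the number of usable groups in $x$. The hunter files the following programs.

- $K(x)=\binom ks$. Messages are identified with sets of $s$ usable groups.
- $\mathsf{Enc}$ flips the addressed bit in each group of the chosen set.
- $\mathsf{Dec}$ finds the usable groups whose addressed bit disagrees with the published bit. It reports this set as the message and flips those bits back.

All three have polynomial-size circuits. Encoding does not change which groups are usable. The check therefore passes whenever $k\ge s$ and $w=w^\circ$ in every usable group.

A group of depth at least $h-1$ has its published bit flipped with probability at most $e^{-\epsilon(h-1)/4}\le n^{-2}$. With probability at least $1-1/n$, this happens in no such group. In that event, every usable group has $w=w^\circ$, and every group of depth at least $h$ is usable.

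By Hoeffding's inequality, at least $m/2$ groups have depth at least $h$, except with probability $e^{-m/8}$. When both events hold and $s\ge1$,
$$V=\binom kse^{-\epsilon's}\ge\Bigl(\frac m{2s}\Bigr)^se^{-\epsilon's}\ge e^s.$$
When $s=0$, we have $V=1$. In either case the score is at least $s-\ln2$. This proves part (b) and completes the proof of Theorem 5.1. □

### 5.4 Comparison of the Bounds

COROLLARY 5.2. *Let $n$, $L$, and $\epsilon\le1$ be as in Theorem 5.1. There are absolute constants $c,C'>0$ such that, whenever $C'L/(\epsilon^2n)\le a\le\epsilon^2n/L$,*
$$\frac{c\,\epsilon\sqrt{na}}{\sqrt L}\ \le\ \sup\{\Delta(M):\Gamma(M)\le a\}\ \le\ 3\epsilon\sqrt{na}.$$

PROOF. The upper bound follows from Theorem 4.2, since $a\le\epsilon^2n$. For the lower bound, apply Theorem 5.1 with $m=\lfloor\epsilon\sqrt{na/L}\rfloor$ and $\epsilon'=\epsilon$. Then $\Gamma(M)\le a$ and $m\ge\lfloor\sqrt{C'}\rfloor$. An editing score is never below $-\ln2$, so for large $C'$ its expectation is $\Omega(m)$. By Proposition 3.1 and Jensen's inequality, that expectation is at most $\Delta(M)$. □

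As an example, fix $\epsilon\le1$, let $n$ grow, and take $m=\lfloor\sqrt n/L\rfloor$. Then $\Gamma(M)=o(1)$. By Proposition 2.4, no guessing test convicts with probability more than $o(1)$ above its permitted rate of false convictions.

Editing scores $\Omega(\sqrt n/L)$ against the same release with probability $1-o(1)$. Its score still tends to infinity if the judge uses the far more lenient parameter $\epsilon'=\frac12\ln n-11\ln\ln n$.

This release can do real harm. Suppose someone later obtains all the block counts with Laplace noise of scale $P/\epsilon$. Those counts are $\epsilon$-differentially private, since each bit lies in $P$ blocks. With high probability every noise term is smaller than $h$ in absolute value. The counts then reveal the address in every group of depth at least $h$, and the published bits become the values of $\Omega(m)$ identified records.

## 6. CONCLUSION

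For uniform baits and pure differential privacy with $\epsilon\le1$, we have determined up to polylogarithmic factors how much expected evidence a bounty hunter can lose by guessing. At fixed $\epsilon$, guessing retains a constant fraction of any linear amount of evidence, but it can miss nearly $\sqrt n$ entirely. A judge who accepts reversible edits loses only $\ln(2n+2)$ against any symmetric rule.

Our universal hunter need not be efficient, and our separating release was built for the purpose. It remains to be seen when efficient editing indictments exist, and whether they improve on guessing for mechanisms in common use. We also leave open the corresponding law for approximate differential privacy and for correlated baits.
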